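# Multi-User Link Rate Selection at the Single-User Regret Exponent under Bounded-Density Fading

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study joint rate selection for $M$ users from ACK/NACK feedback, when a rate schedule can be deployed only $B$ times within a known horizon $T$. The channel is i.i.d. over slots and may be correlated across users. We assume that its law has a bounded density with respect to a known reference law, and that decoding is determined by a fixed number of rate-versus-capacity tests. For every fixed $M$, $B$ and $\eta>0$, we achieve regret $\mathcal O(T^{\alpha_B+\eta})$ with $\alpha_B=2/(3-3^{1-B})$, uniformly in the size of the rate tables. One user already forces regret $\Omega(T^{\alpha_B})$. Thus neither the optimal exponent nor the batch lengths that achieve it depend on the number of users, although the constants do. The main tool is a spanner theorem: for fixed $r$, any finite family of bounded $r$-sparse vectors in $\mathbb R^N$ has $N^{1+o(1)}$ members that approximate all the others with coefficients of $\ell_1$-norm $N^{o(1)}$.**

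***Index Terms*—multi-user link rate selection, batched online learning, minimax regret, sparse spanners**

## I. Introduction

A transmitter without channel statistics has to learn its rate from ACK/NACK outcomes. For a single link, this is a well-studied structured bandit problem [2], [3]. Reconfiguring a transmitter is costly, which motivates batched learning [4]–[6]. Chen, Tang, Wang and Song [1] gave a batched Thompson Sampling algorithm for one link, with logarithmic regret and logarithmically many deployments. They left the multi-user problem open, and identified the choice of joint batch lengths and its analysis as the obstacles.

With several users, each outcome depends on the whole rate vector. Bounds that treat rate vectors as separate arms then grow exponentially in $M$. We therefore consider worst-case regret, uniformly over rate tables. One link is equivalent to posted pricing, whose regret exponent is $2/3$ [7]. Discretizing $M$ rates gives $(M+1)/(M+2)$.

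The closest results concern maximizing a known payoff times an unknown multivariate distribution function from one-bit feedback. Castiglioni, Lunghi and Marchesi obtained $\widetilde{\mathcal O}(T^{3/4})$ regret in every fixed dimension [8] and $\widetilde{\mathcal O}(T^{7/10})$ in dimension two [9]. These bounds allow arbitrary distributions and impose no batch budget. The particular payoffs of bilateral and multilateral trade are treated in [10]–[12]. To our knowledge, $3/4$ is the best dimension-free exponent known for general payoffs, even with a bounded density.

The difficulty is to keep learning while using only nearly optimal rate vectors, which may form an irregular set. Success probabilities have a linear approximation with about $N$ features and error $1/N$. On an irregular action set, however, linear methods can amplify the error by about $\sqrt N$, and for general features this is unavoidable [13], [14]. This loss turns the exponent $2/3$ into $3/4$.

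In this paper, we prove that the amplification is only $N^{o(1)}$ when each action has a bounded number of nonzero features. For incidence vectors of graphs, this follows from graph spanners [15] and is related to the localization of electrical flows [16]. We know of no earlier result of this kind for three or more nonzero entries. As a consequence, we determine the optimal regret exponent for every number of users and every batch budget, under bounded-density fading. Three batches give $9/13$, and the exponent tends to $2/3$ as the budget grows.

## II. Problem Formulation

In slot $t$, a controller selects a rate vector $x(t)$ from a finite set $\mathcal X\subset[0,1]^M$ of arbitrary size and shape. The channel states $h(t)$ are unobserved and i.i.d. with unknown law $P$. Each user returns an ACK or a NACK. Write $[n]=\{1,\dots,n\}$.

*Assumption 1 (Threshold decoding):* There are known real functions $c_1,\dots,c_J$ of the channel state and $a_1,\dots,a_J$ of the rate vector. Each user's ACK is a known Boolean function of the $J$ bits $\mathbb I(c_j(h)\ge a_j(x))$.

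*Assumption 2 (Bounded density):* We have $P\le\rho P_0$ for a known probability law $P_0$ and a known constant $\rho$.

The monotone model of [1] is Assumption 1 with $M=J=1$. Assumption 2 is an additional restriction. Section IV gives examples of both.

Let $\theta_m(x)$ be the ACK probability of user $m$. The expected throughput is $\mu(x)=\sum_mx_m\theta_m(x)$, and the expected regret is

$$\mathrm{Reg}(T)=\mathbb E\sum_{t=1}^T\Big(\max_{x\in\mathcal X}\mu(x)-\mu(x(t))\Big).$$

A *$B$-batch policy* divides the horizon into at most $B$ batches. At the start of a batch, it chooses the length of the batch and all its rate vectors, using earlier feedback and internal randomness. Define

$$\alpha_B=\frac{2}{3-3^{1-B}},\qquad T_j=\Big\lceil T^{(1-3^{-j})/(1-3^{-B})}\Big\rceil,\quad 0\le j\le B.$$

Then $T_0=1$, $T_B=T$, and

$$\tfrac12T^{\alpha_B}\le T_j\,T_{j-1}^{-1/3}\le2T^{\alpha_B},\qquad j\in[B].\tag{1}$$

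## III. Batched Spanner Elimination Algorithm

### A. Algorithm Description

The algorithm transmits at a few surviving rate vectors and infers the throughput of all the others.

*Definition 1 (Spanner):* An $(s,\Lambda,\delta)$-spanner of $\mathcal A\subseteq\mathcal X$ is a set $\mathcal D\subseteq\mathcal A$ of size at most $s$, together with real coefficients $\lambda_x(y)$, such that

$$\sum_{y\in\mathcal D}|\lambda_x(y)|\le\Lambda,\qquad\Big|\theta_m(x)-\sum_{y\in\mathcal D}\lambda_x(y)\theta_m(y)\Big|\le\delta$$

for all $x\in\mathcal A$, all users $m$ and all $P\le\rho P_0$.

*Lemma 1:* Under Assumptions 1 and 2, for every $\eta\in(0,1)$ there is $C_0=C_0(J,\rho,\eta)$ such that every $\mathcal A\subseteq\mathcal X$ has a $(C_0n^{1+\eta},C_0n^{\eta},C_0n^{-1+\eta})$-spanner for every $n\ge1$.

**Algorithm 1** Batched Spanner Elimination (BSE)

Initialize $\mathcal A=\mathcal X$. For $j=1,\dots,B-1$:

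1. Take the spanner $\mathcal D$ of $\mathcal A$ from Lemma 1 with $n=T_j^{1/3}$. Let $(s,\Lambda,\delta)$ be its parameters.
2. Cycle through $\mathcal D$ until slot $T_j$. Let $\hat\theta_m(y)$ be the ACK frequencies in this batch, and $k_j$ the smallest number of uses of any $y\in\mathcal D$.
3. For $x\in\mathcal A$, compute
$$\hat\mu(x)=\sum_mx_m\sum_{y\in\mathcal D}\lambda_x(y)\hat\theta_m(y),\qquad\epsilon_j=\delta+\Lambda\sqrt{\frac{\log(2MBT^2)}{2k_j}}.$$
4. Keep those $x\in\mathcal A$ with $\hat\mu(x)\ge\max_{\mathcal A}\hat\mu-2M\epsilon_j$. If $k_j=0$, keep all of $\mathcal A$.

In the last batch, use any $x\in\mathcal A$.

### B. Performance Analysis

*Theorem 1:* Under Assumptions 1 and 2, for every $B\ge1$ and $\eta\in(0,1)$, BSE satisfies

$$\mathrm{Reg}(T)\le C\,T^{\alpha_B+\eta},$$

where $C$ depends only on $M,J,\rho,B,\eta$. In particular, $\mathcal O(\log(2/\eta))$ batches suffice for regret $\mathcal O(T^{2/3+\eta})$.

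*Proof:* Lemma 1 and Theorem 1 are proved in Appendix A. ∎

*Remark:* The proof uses the rates in $\mu$ only as known bounded weights. It therefore applies to the Lipschitz payoffs of [8], [9] in every fixed dimension, provided the distribution has a density with a known bound. One takes $\mathcal X$ to be a grid of mesh $1/T$.

*Theorem 2:* Let $M=J=1$, $a_1(x)=x$ and $\rho=2$. Let $\mathcal X$ consist of the multiples of $2^{-\lceil\log_2T\rceil}$ in $[0,1]$. There is a fixed $P_0$ such that, for $T\ge(64B)^{3/2}$, every $B$-batch policy has

$$\mathrm{Reg}(T)\ge\frac{T^{\alpha_B}}{8192B^2}$$

for some $P\le2P_0$.

*Proof:* See Appendix B. ∎

A single user is a special case of $M$ users with the others silent. Hence $\alpha_B$ is the optimal worst-case exponent of our model for every $M$.

### C. Spanners for Sparse Vectors

Lemma 1 rests on the following result. A vector is *$r$-sparse* if it has at most $r$ nonzero entries.

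*Theorem 3:* For every $r$ and $\eta\in(0,1)$ there is $C=C(r,\eta)$ with the following property. Every finite set $\mathcal V$ of $r$-sparse vectors in $[-1,1]^N$ has a subset $\mathcal D$ with $|\mathcal D|\le CN^{1+\eta}$ such that each $v\in\mathcal V$ admits coefficients $\lambda_w$ with

$$\sum_{w\in\mathcal D}|\lambda_w|\le CN^\eta,\qquad\Big\|v-\sum_{w\in\mathcal D}\lambda_ww\Big\|_1\le\frac1N.$$

*Proof:* See Appendices C and D. ∎

## IV. Examples

Consider an uplink with received signal-to-noise ratios $h_1,\dots,h_M$.

- For successive interference cancellation, take $c_m=\log\big(1+h_m/(1+\sum_{i>m}h_i)\big)$ and $a_m=x_m$. User $m$ is acknowledged when the first $m$ tests succeed.
- For joint decoding, use one test per nonempty $I\subseteq[M]$, with $c_I=\log(1+\sum_{m\in I}h_m)$ and $a_I=\sum_{m\in I}x_m$. A common ACK is sent when all tests succeed.

Assumption 2 holds for all joint densities with a given bound on a given box. It also holds for all mixtures of circular complex Gaussian channel vectors in $\mathbb C^D$ with covariances between $aI$ and $bI$, where $0<a\le b$. In that case, take $P_0=\mathcal{CN}(0,bI)$ and $\rho=(b/a)^D$. Table I applies to all these systems.

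TABLE I. Regret exponents and joint batch endpoints

| $B$ | $\alpha_B$ | Batch endpoints |
|---|---|---|
| 2 | $3/4$ | $T^{3/4},\ T$ |
| 3 | $9/13$ | $T^{9/13},\ T^{12/13},\ T$ |
| 4 | $27/40$ | $T^{27/40},\ T^{36/40},\ T^{39/40},\ T$ |

## V. Conclusion

Under threshold decoding and bounded-density fading, any fixed number of users has the same worst-case trade-off between regret exponent and policy deployments as one user. The result is asymptotic in $T$. The constants from the proof are very large, and we make no claim about running time or short horizons. We have not treated channel laws without a known dominating measure, and we do not know whether a Thompson Sampling policy achieves the same exponents.

## Appendix A: Proofs of Lemma 1 and Theorem 1

The first step is a range-tree decomposition, similar to the one in [8]. Write $|\nu|$ for the total mass of a measure $\nu$.

*Lemma 2:* For integers $J\ge0$ and $k\ge1$ there are $r,C$ with the following property. For every finite measure $\nu$ on $\mathbb R^J$ and integer $q\ge1$, there are maps $\pi_1,\dots,\pi_r$ on $\mathbb R^J$, each taking at most $2^Jq^{k+J}$ values. For every measure $\nu'\le\nu$, there are functions $g_i$ with values in $[0,|\nu|]$ such that

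$$\Big|\nu'\{c:c\ge a\}-\sum_ig_i(\pi_i(a))\Big|\le C|\nu|q^{-k}\quad\text{for all }a.$$

*Proof:* We use induction on $J$. The cases $J=0$ and $\nu=0$ are trivial. Let $\xi$ be the quantile of $c_1$ under $\nu/|\nu|$, with ties broken by independent randomization. Then $\xi$ is uniform on $[0,1]$, and $\{c_1\ge a_1\}=\{\xi\ge t\}$ up to null sets, for some $t=t(a_1)$.

Put $t_0=1$ and $t_j=\lceil tq^j\rceil/q^j$. The intervals $I_j=[t_j,t_{j-1})$, $j\in[k]$, cover $[t,1)$ except for length at most $q^{-k}$. The interval $I_j$ has length at most $q^{1-j}$. It is determined by $t_j$, which takes at most $2q^j$ values.

For each possible $I_j$, apply the induction hypothesis with parameters $(J-1,k-j+1)$ to the measure of $(c_2,\dots,c_J)$ on $\{\xi\in I_j\}$. Pair each resulting map with $t_j$. Each paired map has at most $2q^j\cdot2^{J-1}q^{k-j+J}=2^Jq^{k+J}$ values, and each $j$ contributes error $\mathcal O(|\nu|q^{-k})$. ∎

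*Proof of Lemma 1:* Expand each Boolean function as a multilinear polynomial. This writes $\theta_m(x)$ as a combination, with coefficients of size at most $2^J$, of the probabilities $P(c_j\ge a_j(x)\ \forall j\in I)$, $I\subseteq[J]$.

For each $I$, apply Lemma 2 to $\rho$ times the law of $(c_j)_{j\in I}$ under $P_0$, with $k=\lceil4J/\eta\rceil$ and $q=\lceil n^{1/k}\rceil$. Concatenate the indicator vectors of the values of all the maps at $x$. After padding, this gives an $\mathcal O(1)$-sparse vector $v_x\in\{0,1\}^N$, where $n\le N=\mathcal O(n^{1+\eta/4})$. The vector $v_x$ does not depend on $P$, and

$$\theta_m(x)=\langle v_x,g_m\rangle+\mathcal O(1/n),\qquad\|g_m\|_\infty=\mathcal O(1).$$

Apply Theorem 3 with $\eta/4$ to $\{v_x:x\in\mathcal A\}$. We obtain $s=\mathcal O(n^{1+\eta})$, $\Lambda=\mathcal O(n^\eta)$ and $\delta=\mathcal O((1+\Lambda)/n)$. ∎

*Proof of Theorem 1:* We may assume that $T$ is large. Batch $j$ then has length at least $T_j/2$. Hence $k_j=\Omega(T_j^{(2-\eta)/3})$ and $\epsilon_j=\mathcal O(T_j^{-1/3}T^\eta)$.

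Apply Hoeffding's inequality conditionally on the earlier batches, and take a union bound. With probability at least $1-1/T$, we have $|\hat\mu-\mu|\le M\epsilon_j$ on $\mathcal A$ in every batch $j<B$. On this event an optimal vector always survives, and each slot of batch $j+1$ costs at most $4M\epsilon_j$. By (1),

$$\mathrm{Reg}(T)\le M+MT_1+4M\sum_{j<B}T_{j+1}\epsilon_j=\mathcal O(T^{\alpha_B+\eta}).\qquad∎$$

## Appendix B: Proof of Theorem 2

We combine the perturbation method of [7] with the adaptive-grid argument of [5]. The same exponent arises for one-dimensional batched Lipschitz bandits [6].

Under $P_0$, let $c$ have density $1/(4c^2)$ on $[1/4,1]$ and density $1/4$ on $[1,2]$. Then $\mu\le1/4$, with equality on $[1/4,1]$.

Let $0=t_0\le\dots\le t_B=T$ be the policy's batch endpoints. The events $F_j=\{t_{j-1}<T_{j-1},\ t_j\ge T_j\}$ cover the sample space. Fix $j$ with $\mathbb P_0(F_j)\ge1/B$, and let $k$ be the power of two in $[8BT_{j-1}^{1/3},16BT_{j-1}^{1/3})$.

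Divide $[1/2,1]$ into $k$ equal open intervals $I_i$, whose midpoints lie in $\mathcal X$. Define $P_i$ by adding to $P_0(c\ge x)$ a tent function on $I_i$ with slopes $\pm1/4$. This gives a probability law $P_i\le2P_0$. The tent has height $1/(16k)$, so under $P_i$ every rate outside $I_i$ loses at least $1/(32k)$.

Let $F_{j,i}$ be the event that $F_j$ occurs and at most half of the first $T_j$ rates lie in $I_i$. It is determined by the policy's randomness and the first $T_{j-1}$ outcomes. On $F_j$, at most one $i$ fails this condition. The average of $\mathbb P_0(F_{j,i})$ over $i$ is therefore at least $1/(2B)$.

One observation has KL divergence at most $1/(48k^2)$ inside $I_i$, and zero elsewhere. By the chain rule, the divergence of the first $T_{j-1}$ observations, averaged over $i$, is at most $T_{j-1}/(48k^3)$. Pinsker's inequality gives an $i$ with $\mathbb P_i(F_{j,i})\ge1/(4B)$. The regret under this $P_i$ is at least $T_j/(256Bk)$, and (1) completes the proof. ∎

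## Appendix C: Proof of Theorem 3

*Proposition 1:* Fix $r$ and $\eta\in(0,1/2)$, and let $K\ge K_0(r,\eta)$. Consider any $K$ vectors in $[-1,1]^N$ that are $r$-sparse, where $N\le K^{1-\eta}$. One of them is within $\ell_1$-distance $1/K$ of a linear combination of the others whose coefficients have absolute sum at most $K^\eta$.

Proposition 1 is proved in Appendix D. We deduce Theorem 3 by a sampling argument in the style of Clarkson [17].

Replace $\mathcal V$ by a maximal $1/(2N)$-separated subset in $\ell_1$, which has $\mathcal O(N^{2r})$ elements. Put $K=\max\{\lceil2N^{1+\eta/2}\rceil,K_0(r,\eta/4)\}$, so that $N\le K^{1-\eta/4}$. Say that a set *covers* $v$ if $v$ is within $1/K$ of a combination of its elements with absolute coefficient sum at most $K^{\eta/4}$.

In a set of size $2K$, fewer than $K$ elements fail to be covered by the others. Otherwise, $K$ such elements would contradict Proposition 1. Now draw $2K$ distinct vectors in uniformly random order. The first $2K-1$ cover the last with probability greater than $1/2$. Hence some $2K-1$ vectors cover at least half of the family.

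Add these vectors to $\mathcal D$ and repeat on the uncovered vectors. When fewer than $2K$ remain, add them all. There are $\mathcal O(\log(2N))$ repetitions, and the total approximation error is at most $1/K+1/(2N)\le1/N$. ∎

## Appendix D: Proof of Proposition 1

Call a quantity *mild* if it is bounded by a function of $(K,r,\eta)$ that is $K^{o(1)}$ for fixed $r,\eta$. Throughout, $K$ is large and unmarked norms are Euclidean.

Set entries of magnitude below $K^{-3}$ to zero. This changes the final error by at most $rK^{-3}(1+K^\eta)$. Write the resulting vectors as

$$v_y=\sum_{i=1}^r\phi_i(y)e_{\pi_i(y)},\qquad y\in[K].$$

By pigeonholing, there is $\Omega_0\subseteq[K]$ of size at least $K/\mathcal O(\log K)^r$ on which each $|\phi_i|$ either vanishes or varies by at most a factor of two.

We will construct an orthogonal projection of large rank that nearly annihilates every function $y\mapsto\langle v_y,g\rangle$ and has mild absolute row sums. One of its rows gives the required relation.

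### A. An Expanding System of Cells

A *cell system* on $\Omega\subseteq\Omega_0$ assigns to each $U\subseteq[r]$ a partition of $\Omega$ into *$U$-cells*. The $\emptyset$-cells are points, and the $\{i\}$-cells are the nonempty fibers of $\pi_i$. If $U\subseteq U'$, each $U'$-cell is a union of $U$-cells. Let $E_U$ denote averaging over $U$-cells.

Put $\kappa=\eta/2^{r+2}$. The system is *expanding* if there is a mild $C\ge1$ such that

$$|X\cap Y|\le C\Big(\frac{|X\cup Y|}{|\Gamma|}\Big)^{\kappa}|X\cup Y|\tag{2}$$

whenever $\Gamma$ is a $(U\cup U')$-cell, $X\subseteq\Gamma$ is a union of $U$-cells, and $Y\subseteq\Gamma$ is a union of $U'$-cells. This is a form of small-set expansion; compare [18].

*Lemma 3:* Some $\Omega\subseteq\Omega_0$ with $|\Omega|\ge\frac12|\Omega_0|K^{-\eta/4}$ carries an expanding cell system.

*Proof:* In a nonempty $\Omega'\subseteq\Omega_0$, join two points if some $\pi_i$ with $i\in U$ agrees on them. Let $n_U(\Omega')$ be the largest component size. Choose $\Omega_1$ to maximize $|\Omega'|\prod_Un_U(\Omega')^{-\kappa}$, and put $n_U=n_U(\Omega_1)$. Then $|\Omega_1|\ge|\Omega_0|K^{-\eta/4}$. The cells will be the components of $\Omega_1$, intersected with the surviving set.

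Let $C=4^{r+1}(1+\log_2K)$. While there are unions $X$ of $U$-cells and $Y$ of $U'$-cells with

$$|X\cap Y|>C\big(|X\cup Y|/n_{U\cup U'}\big)^\kappa|X\cup Y|,$$

record $X\cap Y$ and delete $X\cup Y$. At termination (2) holds, since $|\Gamma|\le n_{U\cup U'}$.

Group the steps by $(U,U')$ and by the dyadic range $|X\cup Y|\in[s,2s)$. Let $\Omega'$ be the union of the recorded sets of one group. At each step, all surviving $(U\cup U')$-neighbors of $X\cap Y$ lie in $X\cup Y$. Thus different recorded sets of the group are not joined, and $n_{U\cup U'}(\Omega')\le2s$.

Maximality gives $|\Omega'|\le|\Omega_1|(2s/n_{U\cup U'})^\kappa$. The group therefore deletes at most $2|\Omega_1|/C$ points. There are at most $C/4$ groups. ∎

The next lemma converts estimates on cells into pointwise estimates.

*Lemma 4 (Maximum principle):* In an expanding system, for every mild $\Lambda\ge1$ there is a mild $\Lambda'$ with the following property. Let $f\ge0$ be a function on an $S$-cell, and let $b\ge0$ be a constant. If

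$$E_Uf\le\Lambda\Big(b+\sum_{U'\subseteq S,\ U'\not\subseteq U}E_UE_{U'}f\Big)\quad\text{for all }U\subseteq S,\tag{3}$$

then $\max f\le\Lambda'b$.

*Proof:* Fix $q\ge2$, and let $\|\cdot\|_q$ be the $L^q$ norm for the uniform probability on the $S$-cell. We first show that for every mild $1/\varepsilon\ge1$ there is a mild $L$ such that

$$\|E_UE_{U'}f\|_q\le\varepsilon\|f\|_q+L\|E_{U\cup U'}f\|_q.\tag{4}$$

Choose $t$ with $(5\sqrt t)^{2/q}=\varepsilon$, and then $L$ with $C(2/(Lt))^\kappa=t^2$. Define

$$Y=\{E_{U'}f>LE_{U\cup U'}f\},\qquad X=\{E_U1_Y>t\}.$$

By Markov's inequality, $X\cup Y$ has density at most $2/(Lt)$ in each $(U\cup U')$-cell. Moreover,

$$E_UE_{U'}f\le LE_{U\cup U'}f+E_U1_YE_{U'}f.$$

To bound the last operator, take nonnegative Euclidean unit vectors $u,w$. Here $u$ is constant on $U$-cells, and $w$ is constant on $U'$-cells and supported on $Y$. The contribution to $\langle u,w\rangle$ from outside $X$ is at most $\|u1_{Y\setminus X}\|\le\sqrt t$. On $X$, use

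$$uw\le t(u^2+w^2)+t^{-1}\min(u,w)^2.$$

Apply (2) to the level sets of $u^21_X$ and $w^2$, and integrate over the levels. This gives $\sum_X\min(u,w)^2\le2t^2$. Hence $E_U1_YE_{U'}$ has $L^2$ norm at most $5\sqrt t$. Its $L^\infty$ norm is at most one, so Riesz–Thorin interpolation proves (4).

Now let $a_j=\max_{U\subseteq S,\,|U|\ge j}\|E_Uf\|_q$, with $a_{|S|+1}=0$. By (3) and (4),

$$a_j\le\Lambda b+2^r\Lambda(\varepsilon a_0+La_{j+1}).$$

We claim that $a_0\le\Lambda_j(b+a_j)$ for mild $\Lambda_j\ge1$. This holds with $\Lambda_0=1$. To pass from $j$ to $j+1$, take $\varepsilon=1/(2^{r+1}\Lambda\Lambda_j)$ and absorb $a_0/2$ into the left side.

It follows that $\max f\le K^{1/q}a_0\le K^{1/q+o(1)}b$. This holds for every fixed $q$, which proves the lemma. ∎

### B. Two Lemmas on Deleting Points

We will delete points so that each cell either disappears or loses only a small fraction. Given thresholds $\beta_1\ge\dots\ge\beta_r$, call a $U$-cell with $U\ne\emptyset$ *damaged* if its deleted fraction lies in $[\beta_{|U|},1)$. A *cleaning step* deletes the rest of a damaged cell for which $|U|$ is largest. Points deleted in any other way are called *seeds*.

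*Lemma 5:* Consider an expanding system, and let $\beta\le1/2$ with $1/\beta$ mild. There are thresholds with $\beta_1=\beta$ such that any sequence of seed deletions and cleaning steps deletes at most a mild multiple of the number of seeds.

*Proof:* Let $D_U$ be the union of the cleaned $U$-cells. Put $z_j=\sum_{|U|=j}|D_U|$, and let $z_0$ count the seeds.

Fix $U$ with $|U|=j$. When a $U$-cell is cleaned, a fraction at least $\beta_j$ of it has already been deleted. These points are seeds or lie in previously cleaned $U'$-cells with $U'\not\supseteq U$. If $|U'|<j$, the total contribution of $U'$ is at most $|D_{U'}|$.

Suppose instead that $|U'|=i\ge j$, so that $|U\cup U'|\ge i+1$. Take a $(U\cup U')$-cell $\Gamma$ that meets $D_U$, and put $X=D_U\cap\Gamma$. Let $Y$ be the union of the $U'$-cells in $\Gamma$ cleaned before the last cell of $X$.

Just before that last step, $\Gamma$ was neither damaged nor fully deleted. It had thus lost fewer than $\beta_{i+1}|\Gamma|$ points, and the last cell has size at most $\beta_{i+1}|\Gamma|/\beta_j$. By (2),

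$$|X\cap Y|\le\gamma_i(|X|+|Y|),\qquad\gamma_i=C(2\beta_{i+1}/\beta_i)^\kappa.$$

Summing these contributions gives

$$\beta_jz_j\le2^r\Big(\sum_{i<j}z_i+\sum_{i=j}^{r-1}\gamma_i(z_j+z_i)\Big).$$

Put $\omega_0=1$ and $\omega_j=\omega_{j-1}\beta_j/(r2^{r+2})$. Choose $\beta_{i+1}$ successively so that $\gamma_i=\omega_i$. The thresholds decrease, and all $1/\omega_j$ are mild. The last inequality gives $\omega_jz_j\le\frac12\max_{i\ge0}\omega_iz_i$ for every $j\ge1$. Hence $z_j\le z_0/\omega_j$. ∎

Say that an operator *has gap* $(\tau,\sigma)$ if it has no singular value in this open interval.

*Lemma 6:* Let $A$ be a linear operator and $R$ a coordinate projection on its target space.

1. Suppose $g$ lies in the span of the right singular vectors of $RA$ with values at least $s>0$. Its projection onto any subspace on which $A$ has norm at most $\tau$ has length at most $(\tau/s)\|g\|$.
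2. Suppose $A$ has gap $(\tau,\sigma)$, and $\|(I-R)Ag\|\le\frac\sigma4\|g\|$ on the range of $A^\top R$. Then $RA$ has gap $(2\tau,\sigma/4)$.

*Proof:* For part 1, write $g=A^\top Ru$ with $\|u\|\le\|g\|/s$. The projection $k$ satisfies $\|k\|^2=\langle RAk,u\rangle\le\tau\|k\|\|g\|/s$.

For part 2, take a unit right singular vector $g$ of $RA$ with value $s\in(0,\sigma/4)$. Then $\|Ag\|\le\sigma/2$. Its projection onto the singular space of $A$ with values at most $\tau$ therefore has length at least $1/2$. Part 1 gives $s\le2\tau$. ∎

### C. Removing the Intermediate Singular Values

For each nonempty $U$, we construct a subspace $W_U\subseteq\mathbb R^\Omega$ that is a direct sum of subspaces supported on single $U$-cells. Let $\Pi_U$ be its orthogonal projection. Let

$$A_U:\bigoplus_{\emptyset\ne U'\subseteq U}W_{U'}\to\mathbb R^\Omega$$

be the map that adds the components. Its domain is the external orthogonal direct sum, and it is block diagonal over $U$-cells.

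*Lemma 7:* There are an expanding system with $|\Omega|\ge K^{1-\eta/2}$, subspaces $W_U$ as above, and numbers $\tau\le K^{-3}$, $\sigma$ and $\ell$, with $1/\sigma$ and $\ell$ mild, such that:

(a) $W_{\{i\}}$ is spanned by the restrictions of $\phi_i$ to the $\{i\}$-cells;

(b) $\Pi_U(y,y)\le\ell/|\Gamma|$ whenever $y$ lies in the $U$-cell $\Gamma$;

(c) every $A_U$ has gap $(\tau,\sigma)$.

By Cauchy–Schwarz, (b) implies the pointwise bound

$$|\Pi_Uu|^2\le\ell E_U|u|^2.\tag{5}$$

*Proof:* Start from Lemma 3, and define the spaces for singletons by (a). They satisfy (b) and (c) with $\ell=4$, $\sigma=1$ and $\tau=K^{-3\cdot2^r}$.

We treat the remaining sets $S$ in order of size. Each step will keep at least half of $\Omega$, replace $\tau$ by $K^3\tau$, and keep $C$, $\ell$ and $1/\sigma$ mild. This suffices, since there are fewer than $2^r$ steps. In the step for $S$, let $A$ be the sum map on $\bigoplus_{\emptyset\ne U\subsetneq S}W_U$.

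*Step 1: Each $S$-cell has few intermediate singular values.* Work on one $S$-cell $\Gamma$, and put $G=A^\top A$. For $g=(g_U)$, write $f=\sum_Ug_U^2$ and $\|g\|_\infty=\max\sqrt f$. Suppose $g$ lies in the span of the right singular vectors with values above $K\tau$. We claim that (3) holds with a mild $\Lambda$ and

$$b=\|Gg\|_\infty^2+\|g\|^2/|\Gamma|.$$

The case $U=S$ is immediate. By (5), we have $g_{U'}^2\le\ell E_{U'}f$. This settles $U=\emptyset$ and, for any $U$, bounds the components with $U'\not\subseteq U$.

Now let $\emptyset\ne U\subsetneq S$, and fix a $U$-cell. Let $g^U$ consist of the components with $U'\subseteq U$, restricted to that cell. Let $k$ be its projection onto the singular space of $A_U$ with values at most $\tau$. Lemma 6(1) with $R=I$ gives $\|k\|\le\|g\|/K$. On this cell, (c) and the definition of $G$ give

$$\|g^U\|\le\|k\|+\sigma^{-2}\|A_U^\top A_Ug^U\|,\qquad A_U^\top A_Ug^U=(Gg)^U-A_U^\top\sum_{U'\not\subseteq U}g_{U'}.$$

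Squaring and dividing by the size of the cell proves the claim.

Lemma 4 now gives a mild $\Lambda_*\ge1$ with

$$\|g\|_\infty\le\Lambda_*\big(\|Gg\|_\infty+|\Gamma|^{-1/2}\|g\|\big).\tag{6}$$

Put $\sigma_1=(2\Lambda_*)^{-1/2}$. Let $\mathcal M_\Gamma$ be the span of the right singular vectors with values in $(K\tau,\sigma_1)$. This space is invariant under $G$, and $\Lambda_*G$ has norm at most $1/2$ on it. Iterating (6) yields

$$\|g\|_\infty\le2\Lambda_*|\Gamma|^{-1/2}\|g\|,\qquad g\in\mathcal M_\Gamma.$$

Each diagonal entry of the projection onto $\mathcal M_\Gamma$ is thus at most $4\Lambda_*^2/|\Gamma|$. Taking the trace gives $\dim\mathcal M_\Gamma\le d:=2^{r+2}\Lambda_*^2$, which is mild.

*Step 2: Deleting outliers.* We will form $W_S$ from left singular vectors with intermediate values, but these may violate (b). We correct this by a variant of the outlier removal of Dunagan and Vempala [19].

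Put $\tau_2=K^2\tau$ and $L=\log(1+2^r/\tau_2^2)=\mathcal O(\log K)$. Choose $\sigma_2\le\sigma$, with $1/\sigma_2$ mild, such that

$$\xi:=2\sigma_2/\sigma_1+1/K\quad\text{satisfies}\quad4d\xi^2L\le1/256.$$

Take the thresholds of Lemma 5 for $\beta=\sigma_2^2/(64\cdot2^r\ell)$. Let $R$ be the projection onto the currently surviving points. Cells, cell sizes and the domain of $A$ are kept fixed during the deletions.

When no cell is damaged, (b) gives

$$\|(I-R)Ag\|\le\sqrt{2^r\ell\beta}\,\|g\|=\tfrac18\sigma_2\|g\|\quad\text{on the range of }A^\top R.\tag{7}$$

Indeed, each component $g_U$ then vanishes on the fully deleted $U$-cells, and every other $U$-cell has lost a fraction below $\beta$. The same estimate holds for each previously treated $A_U$.

Let $\ell'$ be a parameter to be chosen. To *reset* an $S$-cell $\Gamma$, compute the singular values $s_j\in(\tau_2,\sigma_2)$ of $RA$ on $\Gamma$, with orthonormal right vectors $g_j$ and left vectors $u_j$. Then delete, as seeds, all $y\in\Gamma$ with $\sum_ju_j(y)^2>\ell'/|\Gamma|$.

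Repeat the following rules until neither applies.

- If some cell is damaged, perform a cleaning step.
- Otherwise, reset a surviving $S$-cell that has never been reset, or for which the set $D$ deleted since its last computation satisfies $\sum_j\|u_j1_D\|^2>1/64$.

At a reset, (7) gives $\|Ag_j\|\le2\sigma_2$. The component of $g_j$ on singular values of $A$ at least $\sigma_1$ thus has length at most $2\sigma_2/\sigma_1$. By Lemma 6(1), its component on values at most $K\tau$ has length at most $1/K$. So each $g_j$ is within $\xi$ of $\mathcal M_\Gamma$. In particular, there are at most $2d$ of them, and the reset creates at most $2d|\Gamma|/\ell'$ seeds.

To count resets, let $R$ and $R'$ be the projections at two consecutive computations for $\Gamma$, and define

$$\Delta=\log(A^\top RA+\tau_2^2I)-\log(A^\top R'A+\tau_2^2I).$$

The logarithm is operator monotone on positive definite matrices [20], so $0\preceq\Delta\preceq LI$. Jensen's inequality gives $g^\top(\log Z)g\le\log(g^\top Zg)$ for unit $g$ and positive definite $Z$. Hence the vectors from the earlier computation satisfy

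$$g_j^\top\Delta g_j\ge\log\frac{s_j^2+\tau_2^2}{s_j^2+\tau_2^2-s_j^2\|u_j1_D\|^2}\ge\tfrac12\|u_j1_D\|^2.$$

Let $\Pi$ be the projection onto $\mathcal M_\Gamma$. Summing over $j$ gives

$$\frac1{128}\le\sum_jg_j^\top\Delta g_j\le2\operatorname{tr}(\Pi\Delta)+4d\xi^2L,$$

so $\operatorname{tr}(\Pi\Delta)\ge1/512$. These traces telescope over the resets, and their sum is at most $dL$. Each cell is therefore reset at most $1+512dL$ times.

The process thus terminates, with at most $(1+512dL)\,2d|\Omega|/\ell'$ seeds. The multiplier in Lemma 5 does not depend on $\ell'$. We can choose a mild $\ell'$ for which at least half of $\Omega$ survives.

*Step 3: Restoring the induction hypothesis.* Let $R$ be the final projection. Restrict all cells and all previous spaces to the surviving points. On each surviving $S$-cell, let $W_S$ be spanned by the restrictions of the $u_j$ from its last reset.

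Every surviving cell keeps at least half of its points, so (2) persists with $16C$ in place of $C$. On a surviving cell, restriction keeps at least half of the squared norm of each function in its subspace. For the previous spaces this follows from $\ell\beta\le1/2$, and for the new one from the stopping rule. Thus (a) persists, and (b) holds with $2\max(\ell,\ell')$.

For a previously treated $U$, (7) and Lemma 6(2) show that $RA_U$ has gap $(2\tau,\sigma/4)$.

For a surviving $S$-cell, let $R_0$ be the projection at its last computation, and define

$$\hat A(g,w)=R_0Ag+\sigma_2w,\qquad w\in\operatorname{span}\{u_j\}.$$

The second term adds $\sigma_2^2$ to exactly those squared singular values that lie in $(\tau_2^2,\sigma_2^2)$. Hence $\hat A$ has gap $(\tau_2,\sigma_2)$. On the range of $\hat A^\top R$, (7) and the stopping rule give

$$\|(I-R)\hat A(g,w)\|\le\tfrac18\sigma_2(\|g\|+\|w\|)\le\tfrac14\sigma_2\|(g,w)\|.$$

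By Lemma 6(2), $R\hat A$ has gap $(2\tau_2,\sigma_2/4)$.

Finally, discard the components on fully deleted cells. Each of $RA_U$ and $R\hat A$ is then the corresponding new sum map composed with an isomorphism whose singular values lie in $[\sigma_2/2,1]$. All new sum maps therefore have gap $(4\tau_2/\sigma_2,\sigma_2/4)$. Since $4\tau_2/\sigma_2\le K^3\tau$, the induction is complete. ∎

### D. Completion of the Proof

Take the system of Lemma 7. Put

$$H_U=A_UA_U^\top=\sum_{\emptyset\ne U'\subseteq U}\Pi_{U'},\qquad H_\emptyset=0,\qquad H=H_{[r]}.$$

Let $\zeta\in\mathbb C$ with $|\zeta|=\sigma^2/2$. By (c), $\zeta$ is at distance at least $\sigma^2/4$ from the spectrum of every $H_U$. If $(H-\zeta)u=w$, then

$$(H_U-\zeta)u=w-\sum_{U'\not\subseteq U}\Pi_{U'}u.$$

Invert $H_U-\zeta$ on each $U$-cell and use (5). This shows that $f=|u|^2$ satisfies (3) on each $[r]$-cell, with $b=\|w\|_\infty^2$ and a mild $\Lambda$. By Lemma 4, $\|(H-\zeta)^{-1}\|_{\infty\to\infty}$ is mild.

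The orthogonal projection onto the eigenvalues of $H$ in $[0,\tau^2]$ is

$$Q=\frac1{2\pi\mathrm i}\oint_{|\zeta|=\sigma^2/2}(\zeta-H)^{-1}\,d\zeta.$$

It therefore has mild absolute row sums.

For $U\ne\emptyset$ there are at most $N$ $U$-cells, so (b) gives $\operatorname{rank}H\le2^r\ell N\le|\Omega|/2$. Hence $\operatorname{tr}Q\ge|\Omega|/2$, and some $z\in\Omega$ has $Q(z,z)\ge1/2$.

For $g\in[-1,1]^N$, (a) shows that $y\mapsto\langle v_y,g\rangle$ is the image under $A_{[r]}$ of a vector of norm at most $\sqrt{rK}$. Since $\|QA_{[r]}\|\le\tau$, taking the supremum over $g$ gives

$$\Big\|\sum_{y\in\Omega}Q(z,y)v_y\Big\|_1\le K^{-3}\sqrt{rK}.$$

Set $\lambda_y=-Q(z,y)/Q(z,z)$ for $y\ne z$. The sum $\sum_y|\lambda_y|$ is mild, so it is at most $K^\eta$. After restoring the entries that were set to zero, the $\ell_1$-distance from $v_z$ to $\sum_{y\ne z}\lambda_yv_y$ is at most

$$2K^{-3}\sqrt{rK}+rK^{-3}(1+K^\eta)\le1/K.\qquad∎$$
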